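\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scE}{\mathcal{E}}
\newcommand{\scH}{\mathcal{H}}
\newcommand{\spin}{\{-1,+1\}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\alg}{\textsc{Ladder}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}

\title{{\bf The Price of a Moving Node:\\ Link Classification in Evolving Signed Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communities in a signed network change membership while its links are being observed. We study online link classification against the best clustering whose nodes may move, and determine how many extra mistakes one move costs a $(1+\ve)$-competitive learner. Without computational limits the price is $\Theta(1/\ve)$. In polynomial time it is $\Theta(\ln^2(1/\ve)/\ve)$, where the lower bound assumes that random constraint satisfaction problems are hard to refute. Neither price depends on the size of the network, and the gap between them comes from the Rademacher--Menshov logarithm. For learners that access only the two endpoints of the current edge, the price at fixed $\ve$ is $\Theta(\ln|V|)$, and we attain it in polylogarithmic time per edge. The upper bounds hold for all graphs, all edge orders, and any number of clusters.
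\end{abstract}

\section{Introduction}
In a signed network every link is friendly or hostile, and link classification is the task of guessing which. Social balance theory suggests that the nodes form groups, with friendship inside groups and hostility between them. Cesa-Bianchi, Gentile, Vitale and Zappella \cite{CGVZ12} turned this into a learning theory. They showed that the optimal number of online mistakes on $n$ nodes is $n+\Delta$ up to logarithmic factors, where $\Delta$ is the correlation clustering index of \cite{BBC04}, and that their online algorithm is intractable. Their benchmark is one fixed clustering. But links are created over time, and people change sides. If an active member leaves a group halfway through, every fixed clustering may get half of that member's links wrong, although a single event explains all of them. We ask what such an event should cost the learner, and what it costs an efficient learner.

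For fixed clusterings much is now known. Hazan, Kale and Shalev-Shwartz \cite{HKS12} obtained near-optimal regret in polynomial time through a semidefinite relaxation, and Christiano \cite{Chr14} removed the remaining logarithm with a log-determinant regularizer. For changing clusterings, expert tracking \cite{HW98} pays $\scO(\ln(nT)/\ve)$ per move over $T$ rounds, but needs exponential time. We know of no efficient algorithm designed for this problem. One can be derived from matrix prediction with side information \cite{GHP13,HPT20a,LMHT20}, by treating each appearance of a node as a separate row and placing a binary tree over time as in \cite{HPT20b}. This route pays a factor $\ln^2T$ or more per move and updates a dense matrix in each round. The polylogarithmic-time Perceptron of \cite{GHP13} has a mistake bound quadratic in the complexity of the target.

In this paper we determine the price of a move in three computational models. Let $\Delta_S$ be the number of mistakes of the best clustering that is allowed $S$ node moves. We prove bounds of the form $(1+\ve)\Delta_S+\scO(\cdot)$, with the following additive terms.
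\begin{center}
\begin{tabular}{lll}
Learner & Additive term & Matching lower bound\\ \hline
unrestricted & $(n+S)/\ve$ & unconditional\\
polynomial time & $\bigl(n+S\ln^2\frac2\ve\bigr)/\ve$ & under Hypothesis~\ref{h:csp}\\
local, time $\mathrm{poly}(\ln n,1/\ve)$ & $\bigl(n+S\ln^2\frac2\ve\bigr)\ln\frac n\ve\,/\ve$ & unconditional, for fixed $\ve$
\end{tabular}
\end{center}
In particular, $\scO(\Delta_S+n+S)$ mistakes are achievable in polynomial time. For a fixed clustering, polynomial time costs only a constant factor in the additive term. Once nodes move, a computational gap appears, and we find its order. Its source is that an efficient learner cannot tell independent steps from pairwise independent ones, and a pairwise independent walk can stray further by a logarithmic factor. Our main algorithmic contribution is the local learner, which follows an evolving clustering of the whole network by updating two short records per edge.

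\section{Preliminaries}\label{s:prel}
Let $G=(V,E)$ be an undirected graph with $n$ nodes. At each round $t=1,\dots,T$, where $T\ge2$, the learner receives an edge $(u_t,v_t)$ with $u_t\ne v_t$, predicts its sign, and then sees the label $y_t\in\spin$. The sequence is arbitrary but fixed in advance. The learner may randomize, and $M$ denotes its number of mistakes. Our upper bounds allow repeated edges and do not use advance knowledge of $G$. Our lower bounds hold in the protocol of \cite{CGVZ12}, where $G$ is simple and known and each edge appears once, so that $T\le n^2$.

An \textsl{evolving clustering} is a sequence of colorings $c_1,\dots,c_T:V\to\mathbb{N}$. A \textsl{move} is a pair $(v,t)$ with $c_{t+1}(v)\neq c_t(v)$. Let $U_t=1$ if $c_t(u_t)=c_t(v_t)$, and $U_t=0$ otherwise. The cost of the evolving clustering is the number of rounds with $y_t\ne 2U_t-1$. We write $\Delta_S$ for the least cost achievable with at most $S$ moves, and $\Delta_{2,S}\ge\Delta_S$ for the same quantity with two colors. Thus $\Delta_0$ is the correlation clustering index. None of our algorithms needs to know $S$.

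Throughout, $\ve\in(0,1]$, and $\eta=2^{-\ell}$ is the largest power of two not exceeding $\ve/720$. Hence $\ell=\scO(\ln(2/\ve))$.

All our classifiers are built from \textsl{scorers}, which output a real number $p_t$ instead of a sign. A scorer has \textsl{overhead} $\Gamma(\cdot)$ if, for every fixed sequence of $T'\le T$ rounds, every $S$, and every evolving clustering with at most $S$ moves,
\begin{equation}\label{e:overhead}
\E\sum_{t=1}^{T'}y_t(U_t-p_t)\le\Gamma(S)+30\,\eta\,T'~.
\end{equation}
The last term is eliminated by \textsl{skipping} rounds: the scorer reports its score, and its previous state is then restored.\footnote{All proofs are in the appendix.}

\begin{lemma}\label{l:reduction}
A deterministic scorer with overhead $\Gamma$ yields a classifier satisfying
\[
\E\,M\le(1+\ve)\bigl(\Delta_S+\Gamma(S)+1\bigr)\qquad\text{for all } S.
\]
The same holds for a randomized scorer with scores in $[-1,1]$, using $\scO(\ve^{-2}\ln T)$ copies of it.
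\end{lemma}

The randomized case needs care, because a scorer that decides its own skips no longer sees a fixed sequence. We let each copy be fed according to the scores of earlier copies, as in online boosting \cite{BKL15}, with the potential of \cite{DW00}.

Our scorers measure time separately at each node. The \textsl{clock} of $v$ is the number of earlier rounds that involved $v$ and were not skipped. When analyzing a scorer, we write $c_v(i)$ for the color of $v$ in the round where it appears with clock $i\ge 0$. We extend $c_v$ as a constant after the last appearance. The sequences $c_v$ have at most $S$ changes in total.

\section{Mistake bounds and computational complexity}

\subsection{Unrestricted learners}
We begin with a lower bound for all classifiers.

\begin{theorem}\label{t:lower}
Let $\ve\le1/4$, let $n$ be even, and let $n+S\le\ve^2n^2$. There is a graph on $n$ nodes, with an edge order, such that for every classifier some labeling gives
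$\E\,M\ge(1+\ve)\Delta_{2,S}+\Omega\bigl((n+S)/\ve\bigr)$.
\end{theorem}

Describing a move takes about $\log_2(nT)$ bits, but the learner need not pay for them. The new color is dealt with by hashing colors to signs. The time of the move is dealt with by chaining \cite{CL99,GG15}: its less significant bits affect few rounds, so they can be learned at a higher rate.

\begin{theorem}\label{t:chain}
There is a classifier with
$\E\,M\le(1+\ve)\Delta_S+\scO\bigl((n+S)/\ve\bigr)$ for all $S$.
\end{theorem}

\subsection{Polynomial-time learners}\label{ss:poly}
The classifier of Theorem~\ref{t:chain} averages over exponentially many clusterings. To avoid this, we represent an evolving clustering by a fixed collection of vectors.

Fix an integer $\beta\ge1$. For each node $v$, each $j\in\{0,\dots,\ell\}$ and each $k\ge0$, introduce a coordinate $I$ for the interval $[k\beta2^j,(k+1)\beta2^j)$ of $v$'s clock. The \textsl{feature} of $v$ at clock $i$ is the unit vector supported on the $\ell+1$ intervals of $v$ that contain $i$, with entry $1/\sqrt2$ on the longest one and $1/\sqrt{2\ell}$ on the others. Let $a_t$ and $b_t$ be the features of $u_t$ and $v_t$ at round $t$. They have disjoint supports. Given vectors $w_I$ indexed by the coordinates, we write $w(\phi)=\sum_I\phi_Iw_I$. Sums over $I$ range over the coordinates used in the run.

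\begin{lemma}\label{l:features}
For every evolving clustering with at most $S$ moves over $T'$ rounds, there are Euclidean vectors $w_I$ such that:
\begin{enumerate}
\item[(i)] for every feature $\phi$ that occurs, $\|w(\phi)\|=1$ and $\sum_{I:\,\phi_I\ne0}\|w_I\|^2\le2\ell$;
\item[(ii)] $\tU_t=\langle w(a_t),w(b_t)\rangle$ lies in $\{0,1\}$, and differs from $U_t$ in at most $S\beta$ rounds;
\item[(iii)] $\tau=\sum_I\|w_I\|^2\le2n+4\eta T'/\beta+4S\ell^2$.
\end{enumerate}
Consequently, a scorer has overhead $\beta(n+3S\ell^2)$ if, for all such vectors,
\begin{equation}\label{e:goal}
\E\sum_{t=1}^{T'}y_t(\tU_t-p_t)\le\frac{\beta\tau}{2}+10\,\eta\,T'~.
\end{equation}
\end{lemma}

Trees over time appear in \cite{HPT20b}. Ours have depth $\ell$, independent of $n$ and $T$. This is affordable because clocks advance only on rounds that are not skipped. We obtain~(\ref{e:goal}) with $\beta=1/\eta$ from the log-determinant potential of \cite{Chr14,LMHT20}, using closed-form projections as in \cite{DKJSD07}.

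\begin{theorem}\label{t:poly}
There is a polynomial-time classifier, using $\scO\bigl(n^2\ln^2(2/\ve)\bigr)$ arithmetic operations per round, such that for all $S$
\[
\E\,M\le(1+\ve)\Delta_S+\scO\left(\frac{n+S\ln^2(2/\ve)}{\ve}\right).
\]
\end{theorem}

The case $S=0$ is essentially known from the works just cited.\footnote{The clique lower bound in the full version of \cite{CGVZ12} is stated with the term $K\log_2(|E|/2K)$, where $\Delta\le K$. This would conflict with Theorem~\ref{t:poly} at $K=n$. Its proof gives $K\log_2(|V|/K)-\scO(K)$, with which there is no conflict.} The factor $\ln^2(2/\ve)$ may look like an artifact of the trees. We now show that it is not.

\paragraph{Computational complexity.}
Let $Q:\spin^k\to\{0,1\}$ be a predicate. A \textsl{constraint} on $x\in\spin^N$ has the form $Q(y_1x_{i_1},\dots,y_kx_{i_k})=1$, with distinct indices $i_1,\dots,i_k$ and signs $y_1,\dots,y_k$. In a random instance all index tuples and signs are independent and uniform. Call a distribution on $\spin^k$ \textsl{pairwise uniform} if every two coordinates are uniform on $\spin^2$.

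\begin{hypothesis}\label{h:csp}
Suppose $Q^{-1}(1)$ contains the support of a pairwise uniform distribution. Then there is an integer $C\ge1$ such that no randomized polynomial-time algorithm does both of the following, for all large $N$, on instances with $N$ variables and $CN$ constraints. It accepts with probability at least $3/4$ whenever some assignment satisfies half of the constraints, and it rejects a random instance with probability at least $3/4$.
\end{hypothesis}

This is a special case, stated for randomized algorithms, of the hypothesis of Barak, Kindler and Steurer \cite{BKS13}, which extends that of Feige \cite{Fei02}. Its analogue for sum-of-squares refutations is a theorem \cite{KMOW17}. The use of such assumptions against improper learners follows \cite{DLS14}.

For $\xi\in\spin^D$ let
\[
g(\xi)=\max_{0\le i\le D}\Bigl|\sum_{j\le i}\xi_j-\sum_{j>i}\xi_j\Bigr|~.
\]
If $\xi_j$ records which side a node's $j$-th edge asks it to join, then $g(\xi)$ is the largest excess of correct over incorrect signs that the node can achieve with one move. Independent signs give $\E\,g=\Theta(\sqrt D)$. Narayanan \cite{Nar19} showed that pairwise independent signs can give $\sqrt D\ln D$, the most allowed by the Rademacher--Menshov inequality. We include a short proof of the form we need, based on a trigonometric version of the classical Hilbert matrix example.

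\begin{lemma}\label{l:walk}
If $m$ is a positive multiple of $4$ and $D=m^2$, then some pairwise uniform distribution on $\spin^D$ has $\E\,g(\xi)\ge(m\ln m)/\pi$.
\end{lemma}

\begin{theorem}\label{t:hard}
Assume Hypothesis~\ref{h:csp}. There is an absolute constant $c>0$ such that, for every sufficiently small fixed $\ve$ and every constant $A$, no polynomial-time classifier satisfies
\[
\E\,M\le(1+\ve)\Delta_{2,S}+A\,n+c\,\frac{S\ln^2(1/\ve)}{\ve}
\]
on all inputs. This holds even if the classifier is given the graph, the edge order and $S$.
\end{theorem}

The constant $A$ may depend on $\ve$, so the cost cannot be shifted from moves to nodes. Theorems~\ref{t:chain}, \ref{t:poly} and~\ref{t:hard}, together with Theorem~\ref{t:lower}, show that polynomial time multiplies the price of a move by $\Theta(\ln^2(1/\ve))$.

\section{Local link classifiers}\label{s:local}
Quadratic time per edge is too much for a large network. Call a classifier \textsl{local} if each node has its own memory, and round $t$ reads and writes only the memories of $u_t$ and $v_t$. In the lower bound, the memories are unbounded, and the graph, the edge order and a random string are public.

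\begin{theorem}\label{t:locallower}
Let $n\ge2$ be a power of two, and let $S=(R-1)n$ for an integer $1\le R\le(n-1)/\log_2n$. There is a graph on $n$ nodes, with an edge order, such that for every local classifier some labeling has $\Delta_{2,S}=0$ and $\E\,M\ge\frac14(n+S)\log_2n$.
\end{theorem}

One logarithmic factor over Theorem~\ref{t:poly} is also enough, even with small memories.

\begin{theorem}\label{t:local}
There is a local classifier that, given $T$ and $\ve$, satisfies for all $S$
\[
\E\,M\le(1+\ve)\Delta_S+\scO\left(\frac{n+S\ln^2(2/\ve)}{\ve}\,\ln\frac T\ve\right).
\]
It stores $\scO\bigl(\ve^{-9}\ln^3(2/\ve)\ln^5(T/\ve)\bigr)$ numbers per node, and uses that many arithmetic operations per round in the worst case.
\end{theorem}

We describe the underlying scorer, \alg, first as a process on high-dimensional vectors. Let $q=1+\eta$, let $K$ be the least positive integer with $q^{K-1}\ge10KT/\eta^6$, and set
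\[
J=\frac{2\ell K}{\eta}~,\qquad d=\left\lceil\frac{6}{\eta^2}\ln\frac{32K^2JT}{\eta}\right\rceil,\qquad\omega_k=\eta^2q^{k-1}\quad(1\le k\le K)~.
\]
Then $K=\scO(\eta^{-1}\ln(T/\eta))$. We use the features of Section~\ref{ss:poly} with $\beta=K$.

Let $\scH$ be the Euclidean space with orthonormal basis $\{e_{t,j}:t\le T,\ j\le J\}$. A \textsl{stack} is a tuple $x=(x_1,\dots,x_K)\in\scH^K$, whose entries we call cells. Define
\[
\langle x,x'\rangle=\sum_k\omega_k\langle x_k,x'_k\rangle~,\qquad\scE(x)=\langle x,x\rangle~,
\]
and the two shifts
\[
\Up_e(x)=(e,x_1,\dots,x_{K-1})~,\qquad\Down(x)=(x_2,\dots,x_K,0)~.
\]
A shift multiplies the \textsl{energy} $\scE$ by $q$ or $1/q$, up to boundary terms, so it acts as a multiplicative update. In the unweighted norm it is an isometry, again up to boundary terms. The analysis plays these two norms against each other. The device was suggested by the complex interpolation proof of the multivariate Golden--Thompson inequality \cite{SBT17}, although we do not use that inequality.

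Let $G_1,\dots,G_J:\scH\to\R^d$ be matrices with independent uniform entries $\pm1/\sqrt d$. We write $\langle x,x'\rangle_j$ and $\scE_j(x)$ for the quantities above, computed after applying $G_j$ to every cell. \alg\ keeps a stack $x_I^j$ for each coordinate $I$ and each \textsl{rung} $j\le J$. For a unit vector $\phi$, let $x^j(\phi)=\sum_I\phi_Ix^j_I$. To \textsl{replace} $x^j(\phi)$ by $z$ means to add $\phi_I\bigl(z-x^j(\phi)\bigr)$ to each $x^j_I$. This does not change $x^j(\phi')$ for $\phi'\perp\phi$. The pseudocode is in Figure~\ref{f:ladder}.

\begin{figure}[t]
\hrule\smallskip
\alg\qquad All stacks are initially zero. At round $t$:
\begin{enumerate}
\item[{\tt 1.}] For each rung $j$ and each $\phi\in\{a_t,b_t\}$: \textbf{while} $\scE_j(x^j(\phi))>1$, replace $x^j(\phi)$ by $\Down(x^j(\phi))$.
\item[{\tt 2.}] Let $p_{t,j}$ be $\langle x^j(a_t),x^j(b_t)\rangle_j$ clipped to $[-1,1]$. Output $p_t=\frac1J\sum_jp_{t,j}$.
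\item[{\tt 3.}] Receive $y_t$ and set $\phi_t^\pm=(a_t\pm y_tb_t)/\sqrt2$. For each rung $j$, replace $x^j(\phi_t^+)$ by $\Up_{e_{t,j}}(x^j(\phi_t^+))$ and $x^j(\phi_t^-)$ by $\Down(x^j(\phi_t^-))$.
\item[{\tt 4.}] For each $I$ in the support of $a_t$ or $b_t$, set $(x_I^1,\dots,x_I^J)\leftarrow(0,x_I^1,\dots,x_I^{J-1})$.
\end{enumerate}
\hrule
\caption{\label{f:ladder}The local scorer.}
\end{figure}

The vectors of $\scH$ are never stored. A node keeps its clock and, for its $\ell+1$ current intervals, the images of all cells under $G_1,\dots,G_J$. All updates are linear, and the images of $e_{t,j}$ are fresh random columns drawn at round $t$.

Sketches have long been used for matrix multiplicative weights \cite{AK07,CDST19}, and nearly optimal regret with linear memory was recently obtained for online PCA \cite{PCA26}. There the normalization is one global scalar. Here each node is normalized separately in Step~1, and the decision depends on the sketch, which would ordinarily invalidate the sketch. Step~4 prevents this: a stack that has been inspected through $G_j$ leaves rung $j$ forever. This resembles sketch switching \cite{BJWY20}, except that the number of sketches is only logarithmic in the number of adaptive decisions.

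\begin{remark}
Whole clusters may also merge. Simulate a merge by moving the smaller cluster. This increases $\sum_C|C|\log_2|C|\in[0,n\log_2n]$ by at least the number of nodes moved, while an ordinary move decreases the sum by at most $\log_2(en)$. So all our upper bounds hold against clusterings with $S$ moves and any number of merges, after replacing $S$ by $S+(n+S)\log_2(en)$.
\end{remark}

\section{Conclusions and open problems}
We determined the price of a node move for unrestricted, polynomial-time and local link classifiers. The polynomial-time lower bound is conditional, and the local bounds match only for fixed $\ve$. The exponents in Theorem~\ref{t:local} are too large for practical use, and reducing them is the main algorithmic question left. We also do not know whether merges can be handled in polynomial time without the logarithmic loss above.

\appendix

\section{Proofs}

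\begin{proof}[Lemma~\ref{l:reduction}]
Let $\gamma=30\eta\le\ve/24$. Put $\lambda_t(p)=1-p$ if $y_t=+1$, and $\lambda_t(p)=p$ otherwise. Then $\lambda_t(U_t)$ indicates a mistake of the clustering, and $\lambda_t(p)-\lambda_t(U_t)=y_t(U_t-p)$. Given a score $p$, predict $+1$ with probability $(p-6\gamma)/(1-12\gamma)$, clipped to $[0,1]$. The probability of a mistake is at most
\[
\frac{(\lambda_t(p)-6\gamma)_+}{1-12\gamma}\le(1+\ve)\bigl(\lambda_t(p)-6\gamma\bigr)_+~.
\]
It therefore suffices to produce scores with $\E\sum_t(\lambda_t(p_t)-6\gamma)_+\le\Delta_S+\Gamma(S)+1$. Note that restricting an evolving clustering to a subsequence increases neither its cost nor its number of moves.

With a deterministic scorer, skip round $t$ exactly when $\lambda_t(p_t)\le\gamma$. Applying~(\ref{e:overhead}) to the remaining rounds gives $\sum_t(\lambda_t(p_t)-\gamma)_+\le\Delta_S+\Gamma(S)$.

With a randomized scorer, run $N=\lceil\gamma^{-2}\ln T\rceil$ independent copies, and let $p_t$ be the average of their scores. Let $\lambda_{i,t}\in[-1,2]$ be the value of $\lambda_t$ at the score of copy $i$, and define
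\[
z_{i,t}=-\ln T+\gamma\sum_{i'<i}(\lambda_{i',t}-5\gamma)~,\qquad\pi_{i,t}=\min\{1,e^{z_{i,t}}\}~.
\]
Copy $i$ keeps round $t$ if $r_{i,t}\le\pi_{i,t}$, and skips it otherwise. Here the $r_{i,t}$ are independent and uniform on $[0,1]$.

Condition on all the $r_{i',t}$ and on the internal randomness of copies $1,\dots,i-1$. This fixes the subsequence kept by copy $i$, so~(\ref{e:overhead}) applies to it. Now remove the conditioning. Since $r_{i,t}$ is independent of $(\pi_{i,t},\lambda_{i,t})$, we obtain
\begin{equation}\label{e:copy}
\E\sum_t\pi_{i,t}(\lambda_{i,t}-\gamma)\le\Delta_S+\Gamma(S)~.
\end{equation}
Let $h(z)=e^z$ for $z\le0$ and $h(z)=1+z$ for $z\ge0$. The function $\ln h'$ is $1$-Lipschitz, so
\[
h(z+x)-h(z)\le h'(z)(e^x-1)\le h'(z)(x+x^2)\qquad\text{for }|x|\le1~.
\]
For $x=\gamma(\lambda_{i,t}-5\gamma)$ we have $|x|\le2\gamma$, hence $x+x^2\le\gamma(\lambda_{i,t}-\gamma)$. Summing over $i$ and using $h(z)\ge z_+$,
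\[
\gamma\sum_{i=1}^N\pi_{i,t}(\lambda_{i,t}-\gamma)\ge h(z_{N+1,t})-\frac1T\ge\gamma N\bigl(\lambda_t(p_t)-6\gamma\bigr)_+-\frac1T~.
\]
Sum over $t$, take expectations, apply~(\ref{e:copy}), and divide by $\gamma N\ge1$. The construction uses only the scores of the current round, so it preserves locality.
\end{proof}

\begin{proof}[Theorem~\ref{t:lower}]
Let $D=\lfloor1/(8\ve^2)\rfloor$ and $R=1+\lfloor2S/n\rfloor$, so that $RD\le n/2$. Split $V$ into two halves. Join each left node to $RD$ right nodes, and present its edges in $R$ consecutive blocks of $D$ edges. Draw the labels independently and uniformly. Every classifier makes $D/2$ expected mistakes per block.

Keep all right nodes in one cluster, and let each left node choose the better of the two clusters for each block. This uses at most $(R-1)n/2\le S$ moves. By Khintchine's inequality the expected cost of a block is at most $D/2-\sqrt{D/8}$. So each block contributes at least $\sqrt{D/8}-\ve D/2\ge\frac12\sqrt{D/8}=\Omega(1/\ve)$ to $\E[M-(1+\ve)\Delta_{2,S}]$. There are $Rn/2\ge(n+S)/3$ blocks, and some labeling attains the average.
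\end{proof}

\begin{proof}[Theorem~\ref{t:chain}]
We build a deterministic scorer with overhead $50(n+S)/\eta$ and apply Lemma~\ref{l:reduction}.

Assign independent uniform signs to the colors, and let $\sigma_v(i)$ be the sign of $c_v(i)$. The sequences $\sigma_v$ have at most $S$ changes. If $i_t,i'_t$ are the clocks of $u_t,v_t$, then $U_t$ is the expectation of $\sigma_{u_t}(i_t)\sigma_{v_t}(i'_t)$. By linearity, it suffices to prove~(\ref{e:overhead}) with this product in place of $U_t$, for every fixed $\sigma$ with at most $S$ changes.

Let $h=2\ell$. For $0\le j\le h$ define
\[
\sigma^j_v(i)=\sigma_v\bigl(2^j\lfloor i/2^j\rfloor\bigr)~,\qquad s_t^j=\sigma^j_{u_t}(i_t)\,\sigma^j_{v_t}(i'_t)~,\qquad z_t^j=s_t^j-s_t^{j+1}~,
\]
where $s_t^{h+1}=0$. The product to be matched is $s_t^0=\sum_jz_t^j$. For $j<h$, we have $z_t^j\ne0$ only if the clock of an endpoint lies in the second half of an aligned interval of length $2^{j+1}$ on which its sign changes. Therefore
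\[
\sum_t(z_t^j)^2\le4S2^j\quad(j<h)~,\qquad\sum_t(z_t^h)^2=T'~.
\]

The numbers $z_t^j$ depend only on the signs at multiples of $2^j$. Put a prior on these signs: independently for each node, the first is uniform, and each later one differs from its predecessor with probability $\alpha_j=2^{j-h-1}$. Let $Z_t^j$ be the random variable corresponding to $z_t^j$ under this prior, and let $\theta_j=2^{-j/2}/4$. Define
\[
W_t^j=\exp\sum_{r\le t}\bigl(\theta_jy_rZ_r^j-\theta_j^2(Z_r^j)^2\bigr)~,\qquad p_t^j=\frac{\E[W_{t-1}^jZ_t^j]}{\E[W_{t-1}^j]}~,\qquad p_t=\sum_{j=0}^hp_t^j~.
\]
As in \cite{CMS07}, we use $e^{x-x^2}\le1+x$ for $|x|\le1/2$. It gives $\ln\E[W_{T'}^j]\le\theta_j\sum_ty_tp_t^j$.

The run involves at most $2T'/2^j$ transitions of the prior, and $-\ln(1-\alpha_j)\le2\alpha_j$. So the prior agrees with $\sigma$ on all the signs involved with probability at least $e^{-L_j}$, where
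\[
L_j=n+S(h+1-j)+2\eta^2T'~.
\]
Restricting $\E[W^j_{T'}]$ to this event yields
\[
\sum_ty_t(z_t^j-p_t^j)\le L_j/\theta_j+\theta_j\sum_t(z_t^j)^2~.
\]
Finally, $\sum_j2^{j/2}\le3.42/\eta$, \ $\sum_{j<h}2^{j/2}\le2.42/\eta$, and $\sum_j(h+1-j)2^{j/2}\le11.66/\eta$. Summing over $j$ gives at most $50(n+S)/\eta+28\eta T'$.
\end{proof}

\begin{proof}[Lemma~\ref{l:features}]
Let $\tilde c_v(i)=c_v(\beta\lfloor i/\beta\rfloor)$. These sequences have at most $S$ changes, and they differ from the $c_v$ on at most $S\beta$ pairs $(v,i)$. Mark an interval of $v$ if $\tilde c_v$ is constant on it and it is maximal with this property. Each clock value lies in exactly one marked interval.

Choose orthonormal vectors for the colors. For marked $I$, let $w_I$ be the vector of its color, multiplied by $\sqrt2$ if $I$ has the longest length and by $\sqrt{2\ell}$ otherwise. Let $w_I=0$ for all other $I$. If $\phi$ is the feature of $v$ at clock $i$, then $w(\phi)$ is the vector of $\tilde c_v(i)$. This proves (i) and (ii).

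At most $n+2T'/(\beta2^\ell)$ longest intervals are used, and each contributes at most $2$ to $\tau$. Every other marked interval is one half of an interval on which $\tilde c_v$ is not constant. There are at most $S\ell$ of the latter, so their halves contribute at most $2S\ell\cdot2\ell$. This proves (iii).

For the last claim, substitute (iii) in~(\ref{e:goal}) and add $S\beta$ by (ii). The result is at most $\beta(n+3S\ell^2)+12\eta T'$.
\end{proof}

\begin{proof}[Theorem~\ref{t:poly}]
Take $\beta=1/\eta$. The scorer keeps a positive definite matrix $P$ indexed by the coordinates, initially the identity $\mathrm{Id}$. At round $t$, for $\phi=a_t$ and then $\phi=b_t$, it computes $x=\phi^\top P^{-1}\phi$ and, if $x>2$, adds $(\frac12-\frac1x)\phi\phi^\top$ to $P$. This reduces $\phi^\top P^{-1}\phi$ to $2$ and can only decrease $P^{-1}$. The scorer then outputs $p_t=a_t^\top P^{-1}b_t$ and updates
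\[
P\leftarrow P-\eta y_t(a_tb_t^\top+b_ta_t^\top)~.
\]

Let $W$ be the Gram matrix of the vectors $w_I$, and let
\[
\Phi=\tr(PW)+\tr(P-\mathrm{Id})-\ln\det P~.
\]
Initially $\Phi=\tau$, and $\Phi\ge0$ whenever $P\succ0$. Since $\phi^\top W\phi=1$, a normalization changes $\Phi$ by $1-\frac2x+\ln\frac2x\le0$.

Consider the update, and let $x_a,x_b\le2$ be the values of $a_t^\top P^{-1}a_t$ and $b_t^\top P^{-1}b_t$ just before it. The matrix $P^{-1/2}(a_tb_t^\top+b_ta_t^\top)P^{-1/2}$ has nonzero eigenvalues $\mu_\pm=p_t\pm\sqrt{x_ax_b}$, with $\mu_+^2+\mu_-^2\le16$. Hence $|\eta\mu_\pm|\le1/2$, and $P$ stays positive definite. By $-\ln(1-s)\le s+s^2$, the term $-\ln\det P$ grows by at most $2\eta y_tp_t+16\eta^2$. The term $\tr(PW)$ changes by $-2\eta y_t\tU_t$, and $\tr P$ is unchanged because $a_t\perp b_t$. Summing over rounds,
\[
\sum_ty_t(\tU_t-p_t)\le\frac{\tau}{2\eta}+8\eta T'~.
\]
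This implies~(\ref{e:goal}). Lemmas~\ref{l:features} and~\ref{l:reduction} give the mistake bound.

By the Woodbury formula, it suffices to maintain the principal submatrix of $P^{-1}$ on the $n(\ell+1)$ current intervals. A new interval enters with a row of the identity, and an expired one is never used again. A round thus takes $\scO(n^2\ell^2)$ operations. All eigenvalues of $P$ lie in $[2^{-T},2T+1]$, so polynomially many bits suffice to compute each score to within $\eta$. The slack in~(\ref{e:overhead}) absorbs this error.
\end{proof}

\begin{proof}[Lemma~\ref{l:walk}]
For $1\le r,s\le m$ let
\[
H_{r,s}=\frac{1}{m\sin\bigl(\pi(r-s+\frac12)/m\bigr)}~.
\]
This matrix is orthogonal. Indeed, let $\psi_\theta=m^{-1/2}(e^{2\pi\mathrm{i}\theta h/m})_h$, where $h$ runs over $-\frac{m-1}2,\dots,\frac{m-1}2$. Both $\{\psi_{r+1/2}\}_r$ and $\{\psi_s\}_s$ are orthonormal bases of $\mathbb{C}^m$, and their inner products are $(-1)^{r-s}H_{r,s}$. Moreover, $H_{r,s}>0$ exactly when $s\le r$, and
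\[
\sum_s|H_{r,s}|\ge\frac2\pi\sum_{i=0}^{m/2-1}\frac1{i+1/2}\ge\frac2\pi\ln m~.
\]

Draw $r$ uniformly. Given $r$, round each $mH_{r,s}/2$ independently and without bias to a neighboring even integer $Z_s$. Then $|Z_s|\le m/2$ and $\E Z_s^2\le m/4+1\le m$. Orthogonality gives $\E Z_sZ_{s'}=0$ for $s\ne s'$. Add to $Z_s$ an independent symmetric variable with values in $\{0,\pm m/2\}$ and variance $m-\E Z_s^2$, which is possible since $m^2/4\ge m$. The result $B_s$ is an even integer in $[-m,m]$, with $\E B_s^2=m$ and $\E B_sB_{s'}=0$.

Let $\xi$ consist of $m$ segments of length $m$, where segment $s$ is drawn independently and uniformly among the sign strings with sum $B_s$. The product of two coordinates has mean $(\E B_s^2-m)/(m^2-m)=0$ if they lie in the same segment, and $\E B_sB_{s'}/m^2=0$ otherwise. Also
\[
\E\,g(\xi)\ge\E\Bigl[\sum_{s\le r}B_s-\sum_{s>r}B_s\Bigr]=\frac m2\,\E\sum_s|H_{r,s}|\ge\frac{m\ln m}{\pi}~.
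\]
Multiplying $\xi$ by an independent uniform sign preserves $g$ and makes $\xi$ pairwise uniform.
\end{proof}

\begin{proof}[Theorem~\ref{t:hard}]
Let $m$ be the largest multiple of $4$ with $(\ln m)/m\ge4\pi\ve$, and let $D=m^2$. Then $m=\Theta(\ve^{-1}\ln(1/\ve))$, so we can choose the absolute constant $c$ such that $c\ln^2(1/\ve)/\ve\le\ve D/16$. Suppose a classifier as in the statement exists.

\smallskip\noindent{\bf The predicate.}
By Lemma~\ref{l:walk}, some pairwise uniform distribution on $\spin^D$ has $\E\,g\ge4\ve D$. Such distributions form a rational polytope, so we may take ours to be uniform on a list $\xi^1,\dots,\xi^R$, possibly with repetitions. By repeating the list, assume $R\ge16A/(\ve D)$. Let $k=RD$. View a string in $\spin^k$ as $R$ blocks of length $D$, and let $Q=1$ if the sum of $g$ over the blocks is at least $4\ve k$.

Concatenate the list after a uniformly random cyclic shift, and multiply each block by its own independent uniform sign. The resulting string always satisfies $Q$. It is pairwise uniform: within a block because of the shift, and across blocks because of the signs. So Hypothesis~\ref{h:csp} applies to $Q$. Let $C$ be its constant.

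\smallskip\noindent{\bf The network.}
Given an instance with $N$ variables and $CN$ constraints, create a node for each variable and each constraint. Join the constraint $Q(y_1x_{i_1},\dots,y_kx_{i_k})=1$ to the variables $i_1,\dots,i_k$, by edges labeled $y_1,\dots,y_k$. Present these edges in this order, one constraint after another. The graph is simple, with $T=CNk$ and $n\le2CN$. Set $S=2T/D$. Then
\[
An\le\frac{\ve T}{8}~,\qquad c\,\frac{S\ln^2(1/\ve)}{\ve}\le\frac{\ve T}{8}~.
\]

Suppose $x$ satisfies half of the constraints. Keep variable $i$ in cluster $x_i$ throughout. Let each constraint node move at most once before and once within each of its blocks, so as to attain the maximum defining $g$. If $\xi$ is a block of the string $(y_jx_{i_j})_j$, its cost is $(D-g(\xi))/2$. Since $g\ge0$ on all blocks, $\Delta_{2,S}\le(1-2\ve)T/2$. The assumed bound gives
\[
\E\,M\le(1+\ve)(1-2\ve)\frac T2+\frac{\ve T}{4}\le\Bigl(\frac12-\frac\ve4\Bigr)T~.
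\]

\smallskip\noindent{\bf The test.}
Run the classifier $\lceil8/\ve\rceil$ times independently, and accept if some run has $M\le(\frac12-\frac\ve8)T$. In the case above, Markov's inequality shows that each run does so with probability at least $\ve/4$. We then accept with probability at least $1-e^{-2}>3/4$. On a random instance the labels are uniform and independent of one another and of the graph. So in each run $M$ is binomial with parameters $T$ and $1/2$, and we accept with probability $o(1)$. This contradicts Hypothesis~\ref{h:csp}.
\end{proof}

\section{Lemmas and proofs from Section~\ref{s:local}}

\begin{proof}[Theorem~\ref{t:locallower}]
Let $n=2^h$, identify $V$ with the field of $n$ elements, and let $\alpha$ generate its multiplicative group. In phase $i=0,\dots,Rh-1$, present the perfect matching $\{(u,u+\alpha^i)\}$. These matchings are disjoint. Group the phases into $R$ epochs of $h$ phases. The directions $\alpha^i$ of one epoch form a basis over $\mathbb{F}_2$. Label each epoch according to a fresh uniformly random two-clustering. Then $\Delta_{2,S}=0$.

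Consider a phase, and let $L$ be the span of the earlier directions of its epoch. By induction, at the start of the phase the memory of $u$ depends on the current clustering only through labels of edges inside the coset $u+L$. The endpoints of an edge of this phase lie in different cosets. Switching the cluster of every node in one of these cosets preserves both memories and flips the label. So every prediction is wrong with probability $1/2$, and $\E\,M=Rhn/4$. Some labeling attains the average.
\end{proof}

We now analyze \alg\ on a fixed sequence of $T'\le T$ rounds. Call the run \textsl{accurate} if the following holds for every round $t$ and rung $j$. Let $x=x^j(a_t)$ and $x'=x^j(b_t)$ at the start of the round. Then $G_j$ preserves, up to a factor $1\pm\eta$, the squared norms of all the vectors $x_k$, $x'_{k'}$ and $x_k\pm x'_{k'}$, for $1\le k,k'\le K$.

\begin{lemma}\label{l:accurate}
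The run is accurate with probability at least $1-\eta/4$.
\end{lemma}
\begin{proof}
We claim that, at the start of every round, the stacks on rung $j$ are functions of $G_1,\dots,G_{j-1}$. Steps 1--3 alter only coordinates that Step~4 then overwrites. So rung $1$ is zero at the start of every round. A stack on rung $j+1$ is either still zero or was copied from rung $j$ in Step~4 of an earlier round. In the latter case it is determined by $G_j$ and by the stacks on rung $j$ at the start of that round. The claim follows by induction on $j$.

Thus $G_j$ is independent of the vectors it must preserve. By \cite{Ach03}, it fails to preserve the squared norm of a fixed vector up to $1\pm\eta$ with probability at most $2e^{-d(\eta^2/4-\eta^3/6)}\le2e^{-d\eta^2/6}$. A union bound over at most $4K^2JT$ vectors concludes the proof.
\end{proof}

\begin{lemma}\label{l:potential}
In an accurate run, $\sum_ty_t(\tU_t-p_t)\le K\tau/2+\frac{19}2\eta T'$.
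\end{lemma}
\begin{proof}
Define a linear map $\Lambda$ on $\scH$ by $\Lambda e_{t,j}=w(\phi_t^+)$ for $t\le T'$, and $\Lambda e_{t,j}=0$ otherwise. Since $\|w(\phi_t^\pm)\|^2\le2$, we have $\|\Lambda\|^2\le2JT$. With $\kappa=q^2/\eta$, let
\[
\Psi(x,w)=\sum_{k=1}^K\|\Lambda x_k-w\|^2~,\qquad F(x,w)=\Psi(x,w)+\kappa\,\scE(x)~,\qquad\Phi=\sum_{I,j}F(x_I^j,w_I)~.
\]
Then $\Phi\ge0$, and initially $\Phi=JK\tau$. Because $F$ is a quadratic form in $(x,w)$, the sum over $I$ is invariant under orthogonal changes of the coordinates $I$. Hence replacing $x^j(\phi)$ by $z$ changes $\Phi$ by exactly
\[
F\bigl(z,w(\phi)\bigr)-F\bigl(x^j(\phi),w(\phi)\bigr)~.
\]
For a unit vector $e$, the definitions give
\begin{align*}
\scE(\Down(x))&\le\scE(x)/q~,&\Psi(\Down(x),w)&\le\Psi(x,w)+\|w\|^2~,\\
\scE(\Up_e(x))&\le q\,\scE(x)+\eta^2~,&\Psi(\Up_e(x),w)&=\Psi(x,w)+\|\Lambda e-w\|^2-\|\Lambda x_K-w\|^2~.
\end{align*}
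The numerical estimates below use only $\eta\le1/10$.

\smallskip\noindent{\bf Step 1.}
The stacks inspected here consist of zeros and of cells present at the start of the round, so accuracy applies to them. A shift is therefore made only when $\scE>1/q$. It lowers $\kappa\scE$ by at least $\kappa(1-1/q)/q=1$, and raises $\Psi$ by at most $\|w(\phi)\|^2=1$. So $\Phi$ does not increase.

\smallskip\noindent{\bf Step 2.}
Fix a rung $j$. Let $x=x^j(a_t)$ and $x'=x^j(b_t)$ after Step~1, and let $\rho=\langle x,x'\rangle$. Then $\scE(x)$, $\scE(x')$ and $|\rho|$ are all at most $1/(1-\eta)\le1+\frac{10}9\eta\le\frac{10}9$. By polarization,
\[
|\langle x,x'\rangle_j-\rho|\le\frac\eta2\bigl(\scE(x)+\scE(x')\bigr)\le\frac{10}9\eta~.
\]
Clipping is $1$-Lipschitz and moves $\rho$ by at most $\frac{10}9\eta$. So $|p_{t,j}-\rho|\le\frac{20}9\eta$.

\smallskip\noindent{\bf Step 3.}
Let $z^\pm=(x\pm y_tx')/\sqrt2$ and $w^\pm=w(\phi_t^\pm)$. We have
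\[
\scE(z^+)+\scE(z^-)\le\tfrac{20}9~,\qquad\scE(z^+)-\scE(z^-)=2y_t\rho~,\qquad\|w^+\|^2-\|w^-\|^2=2y_t\tU_t~.
\]
Since $J\le2K/\eta^2$, the choice of $K$ gives $\omega_K\ge5JT/\eta^2$. The cell pushed out of $z^+$ therefore satisfies
\[
\|\Lambda z_K^+\|^2\le2JT\,\frac{\scE(z^+)}{\omega_K}\le\eta^2~.
\]
The cell pushed in satisfies $\Lambda e_{t,j}=w^+$. So the two $\Psi$ terms together change by at most
\[
-\|\Lambda z_K^+-w^+\|^2+\|w^-\|^2\le-2y_t\tU_t+3\eta~.
\]
Using $1/q\le1-\eta+\eta^2$, the two energy terms together change by at most
\[
\kappa\Bigl(\eta\,\scE(z^+)+\eta^2-(\eta-\eta^2)\scE(z^-)\Bigr)\le q^2\Bigl(2y_t\rho+\tfrac{29}9\eta\Bigr)\le2y_t\rho+9\eta\le2y_tp_{t,j}+14\eta~.
\]
Summing over the rungs, Step~3 changes $\Phi$ by at most $2Jy_t(p_t-\tU_t)+17\eta J$.

\smallskip\noindent{\bf Step 4.}
For each coordinate involved, one nonnegative term of $\Phi$ is dropped and the term $F(0,w_I)=K\|w_I\|^2$ is added. By Lemma~\ref{l:features}(i), $\Phi$ grows by at most $4\ell K=2\eta J$.

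\smallskip
Altogether, $0\le JK\tau+2J\sum_ty_t(p_t-\tU_t)+19\eta JT'$. Divide by $2J$.
\end{proof}

\begin{proof}[Theorem~\ref{t:local}]
In every run, $\sum_ty_t(\tU_t-p_t)\le2T'$. So Lemmas~\ref{l:accurate} and~\ref{l:potential} give~(\ref{e:goal}) with $\beta=K$. By Lemma~\ref{l:features}, \alg\ has overhead $K(n+3S\ell^2)$. Its scores lie in $[-1,1]$, so Lemma~\ref{l:reduction} gives a local classifier with the stated mistake bound.

In one copy of \alg, a node stores $\ell+1$ intervals, $J$ rungs per interval, $K$ cells per stack, and $J$ images of dimension $d$ per cell. When an interval expires, its storage is reset to zero for the next interval of the same length. The number of shifts in Step~1 is at most $K$. It can be found from the $K$ squared norms of the sketched cells in $\scO(K^2)$ operations per rung, and the shifts are then applied at once. A round thus takes $\scO(\ell J^2Kd)=\scO\bigl(\ell^3\eta^{-7}\ln^4(T/\eta)\bigr)$ operations, and a node stores that many numbers. Multiplying by the $\scO(\eta^{-2}\ln T)$ copies completes the proof.
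\end{proof}

\end{document}
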